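# A cubic law for the cost of sparsity in constrained perceptrons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neuron that gives up connections can store fewer associations. Baig and Stepanyants estimated this loss with a replica-symmetric calculation for perceptrons subject to $\ell_0$ or *gap* constraints. We determine its order rigorously in their model, with binary inputs, a threshold, robustness, and free or prescribed signs. Removing a further small fraction $x$ of the connections, or forbidding weights below $x$ times the mean magnitude, lowers the capacity by $\Theta(x^3)$. A polynomial-time algorithm attains this order under both constraints at once. In the basic model, we prove that the replica formulas are upper bounds, and that they underestimate the loss already at order $x^3$. With half of the connections removed, $1.47$ associations per input can be stored in polynomial time, compared with $1$ when pruning precedes learning.

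## INTRODUCTION

Connections are costly in brains and in hardware, so it matters how much memory is lost when some are removed. The perceptron is the simplest setting for this question. With $N$ inputs it stores $2N$ random associations [2,3]. If a fraction $S$ of its connections is deleted in advance, it stores $2(1-S)N$.

Choosing the connections after seeing the data should cost less. Bouten et al. [4] estimated the gain by the replica method. Baig and Stepanyants [1] extended the calculation to several biological constraints, and predicted that forbidding weak connections is almost as good as optimal selection. Zhong et al. [5] treated prescribed weight distributions. These calculations assume replica symmetry. Xu, Ohzeki and Kabashima [6] refined the estimate by counting supports, found their own solution to be unstable, and tested a heuristic algorithm.

Rigorous work includes Gaussian comparison bounds [7,8], variational formulas for Ising and spherical free energies [9], and algorithms for spherical and binary weights [8,10,11]. We know of no earlier proof of the order of the capacity lost to sparsity, even without a limit on running time.

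Our main result is that this loss is cubic, and that efficient learning achieves the same order. The replica calculation has the correct exponent and, in the basic model, an incorrect coefficient. Proofs are in the Appendix.

### The storage model and its constraints

We use the model of [1] with equal input firing probabilities. There are $m=\lfloor\alpha N\rfloor$ associations. The inputs $X_j^\mu$ and the outputs are independent Bernoulli variables with means $f,f_{out}\in(0,1)$. We encode the outputs as $\sigma_\mu=\pm1$. Weights $J$ store the associations if

$$\sigma_\mu\Big(\sum_jJ_jX_j^\mu-Nfh\Big)>\kappa\sqrt{Nf(1-f)}\quad(\mu\le m),\qquad \sum_j|J_j|=N. \tag{1}$$

Here $|h|<1$ is the rescaled threshold and $\kappa\ge0$ the rescaled robustness. The signs are either all free, or all prescribed by $g_jJ_j\ge0$, with both values $g_j=\pm1$ having positive limiting frequency. The *basic model* has $h=\kappa=0$, $f_{out}=1/2$ and free signs.

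An *$(S,\Delta)$-solution* also has at least $SN$ zero weights, and $|J_j|\ge\Delta$ whenever $J_j\ne0$. Writing "whp" for "with probability tending to one", we define two capacities:

- $\alpha_c(S,\Delta)$ is the infimum of the loads at which whp no such solution exists.
- $\alpha_{alg}(S,\Delta)$ is the supremum of the loads at which a randomized algorithm whp finds one in polynomially many arithmetic operations.

Clearly $\alpha_{alg}\le\alpha_c$.

### The cost of sparsity is cubic in the large $N$ limit

Threshold, robustness and sign constraints already produce some sparsity, so we first fix a reference point. Write $v_\pm=\max(\pm v,0)$. Let $z$ be standard normal, and let $\sigma$ and $g$ be an independent label and sign with the model's frequencies. For $\theta>0$ put

$$F_0=\theta\big[(z-a_1)_+-(z+a_2)_-\big],\qquad q^2=\mathbb EF_0^2,\qquad G_0=(\kappa-b_0\sigma-qz)_+ .$$

With free signs we require $a_1+a_2\ge0$. With prescribed signs, $F_0$ keeps only its first term when $g=1$ and only its second when $g=-1$. Let $p=\mathbb P(F_0\ne0)$ and $\beta=\mathbb P(G_0>0)$. We show below that the equations

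$$\mathbb E(F_0)_\pm=\frac{1\pm h}2,\qquad \mathbb E[\sigma G_0]=0,\qquad K:=\theta\,\frac{a_1(1+h)+a_2(1-h)}2=\frac{\kappa\,\mathbb EG_0}{\beta} \tag{2}$$

have a solution. Fix one, and set $\alpha_0=p/\beta$ and $S_0=1-p$. This restates Eqs. (A35) and (A38) of [1]. The basic model has $F_0=qz$, $K=0$, $\alpha_0=2$ and $S_0=0$.

**Theorem 1.** *For every choice of the model parameters there are $c,C,x_0>0$ such that, whenever $x=\max(S-S_0,\Delta)\le x_0$,*

$$\alpha_0-Cx^3\ \le\ \alpha_{alg}(S,\Delta)\ \le\ \alpha_c(S,\Delta)\ \le\ \alpha_0-cx^3 .$$

Thus, at sparsity $S_0+x$, demanding both a gap of size $x$ and efficient learning raises the smallest possible loss by at most a constant factor.

### The replica tradeoff is an upper bound that is not attained

In the basic model, Eqs. (A39) and (A40) of [1] are the stationarity conditions, for $\Delta=0$ and $S=0$ respectively, of

$$\alpha_{RS}(S,\Delta)=2\sup_U\frac{(\mathbb E[zU])^2}{\mathbb EU^2}. \tag{3}$$

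The supremum is over nonzero $U\in L^2$, jointly distributed with $z$, such that $\mathbb P(U=0)\ge S$ and $|U|\ge\Delta\,\mathbb E|U|$ whenever $U\neq0$. If $\mathbb P(|z|\le t)=S$, then

$$\alpha_{RS}(S,0)=2\,\mathbb E[z^2;|z|>t]=2-\tfrac\pi3S^3+O(S^5).$$

**Theorem 2.** *In the basic model, $\alpha_c(S,\Delta)\le\alpha_{RS}(S,\Delta)$ for all $S<1$ and $\Delta\geq0$. Moreover, there are $c,x_0>0$ such that, whenever $x=\max(S,\Delta)\le x_0$,*

$$\alpha_c(S,\Delta)\le\alpha_{RS}(S,\Delta)-cx^3 .$$

A solution close to the replica bound would have almost $N$ nearly tight inequalities, which is more than its number of nonzero weights. We exclude such solutions by integral geometry.

### Sparse learning in polynomial time

The algorithm behind Theorem 1 has three stages.

1. Message passing finds an approximate solution in which order $xN$ otherwise tight inequalities have slack of order $x$. This costs $O(x^3)$ in load.
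2. Weak weights are rounded at random to zero or to the edge of the gap, and least squares compensates on the strong weights. The slack from the first stage absorbs the disturbance.
3. A linear program removes the remaining error.

The compensation is the idea of Hassibi and Stork [12], and we freeze constraints as in the walk of Lovett and Meka [13]. The closest rigorous algorithm is that of Zhang and Sun [11] for binary weights, which also combines message passing, rounding and a linear program.

Omitting the second stage gives explicit bounds at any sparsity.

**Theorem 3.** *Consider the basic model. Let $F$ be odd, nondecreasing, unbounded and Lipschitz, with zero set $[-t,t]$. Let $G$ be Lipschitz with $G(z)\ge-z$. Suppose that $\mathbb EF'^2\,\mathbb EG'^2<\mathbb EF^2\,\mathbb EG^2$, with all functions evaluated at $z$. Then, for $S<\mathbb P(|z|\le t)$,*

$$\alpha_{alg}(S,0)\ge\frac{(\mathbb EF')^2}{\mathbb EF^2\,\mathbb EG^2}.$$

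For example, take $F=\operatorname{sgn}(z)(|z|-0.675)_+$ and $G=\max(-z,\,0.42-z/4)$. To four decimals, $\mathbb EF'=\mathbb EF'^2=0.4997$, $\mathbb EF^2=0.2985$, $\mathbb EG'^2=0.3323$ and $\mathbb EG^2=0.5653$. With Theorem 2 this gives

$$1.47<\alpha_{alg}(\tfrac12,0)\le\alpha_c(\tfrac12,0)<1.86 .$$

For small $t$, take $F=z-te^{-(z-t)/L}$ on $z>t$. Take $G=-z$ on $z<-L$ and $G=Le^{-1-z/L}$ elsewhere. With $L/t$ fixed and $\varphi_0=(2\pi)^{-1/2}$, the ratio of the two sides of the hypothesis is $1+\varphi_0(2t+t^2/L-L)+o(t)$. The load is $2-2\varphi_0(2t^3/3+t^2L+L^3/3)+o(t^3)$. Letting $L/t$ decrease to $1+\sqrt2$ gives, as $S\to0$,

$$\Big(\frac\pi3+c\Big)S^3\le2-\alpha_c(S,0)\le2-\alpha_{alg}(S,0)\le\big(6+4\sqrt2+o(1)\big)\frac\pi3S^3 . \tag{4}$$

## DISCUSSION

These results confirm two qualitative conclusions of [1]. A small amount of extra sparsity is almost free, and a gap is compatible with the optimal order of the loss. They also show that the published curves are not exact, even in their first nontrivial term.

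The constants in (4) do not match, and we have not determined the true coefficient. The strict inequality of Theorem 2 is proved only in the basic model and for small $x$. Our algorithm uses all associations at once, so we do not prove a guarantee for the online rule of [1].

## APPENDIX

### Standard form of the model and the reference point

Define

$$A_{\mu j}=\frac{\sigma_\mu(X_j^\mu-f)}{\sqrt{Nf(1-f)}},\qquad b(J)=\sqrt{\frac f{N(1-f)}}\Big(\sum_jJ_j-Nh\Big).$$

The inequalities in (1) become $AJ+b(J)\sigma>\kappa$, coordinatewise. Given $\sigma$, the entries of $\sqrt NA$ are independent, bounded and centered, with variance one. We write $A^G$ for a matrix of independent $N(0,1/N)$ entries. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2$ norm. Both matrices have norm at most $C$ outside probability $e^{-cN}$.

To solve (2), let $\pi_1,\pi_2$ be the fractions of weights allowed to be positive and negative. The first equations read $\theta\pi_{1,2}\,\mathbb E(z-a_{1,2})_+=(1\pm h)/2$. They define $a_1,a_2$ as continuous functions of $\theta$, increasing from $-\infty$ to $\infty$.

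The function $b_0\mapsto\mathbb E[\sigma G_0]$ is strictly decreasing and has a unique zero. Since $q\ge1$ and $b_0/q$ is continuous in $\kappa/q\in[0,\kappa]$, we have $\mathbb EG_0/\beta\le Cq$. As $\theta\to\infty$, $K/\theta\to\infty$ and $q/\theta\to0$, so $K$ exceeds $\kappa\,\mathbb EG_0/\beta$. With prescribed signs, $K<0$ for small $\theta$. With free signs, $K=-h^2\le0$ where $a_1+a_2=0$. The intermediate value theorem gives a solution.

Gaussian integration by parts yields $\theta^2p=\theta\,\mathbb E[zF_0]=q^2+K$ and $\mathbb E[zG_0]=-q\beta$. Hence $\mathbb EG_0^2=\beta(K+q^2)$, and

$$\alpha_0\,\mathbb EG_0^2=\theta^2p^2 . \tag{A1}$$

### Probabilistic preliminaries

Consider

$$\Phi(A)=\max_i\min_{\lambda\in\Lambda}\big[\lambda^TAu_i+\psi(i,\lambda)\big],$$

with compact index sets and continuous data. Gordon's inequality [14] states that $\mathbb P(\Phi(A^G)\ge t)$ is at most twice the same probability with $\lambda^TA^Gu$ replaced by

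$$\big(\|\lambda\|\,\zeta\cdot u+\|u\|\,\xi\cdot\lambda\big)/\sqrt N .$$

Here $\zeta\in\mathbb R^N$ and $\xi\in\mathbb R^m$ are independent standard Gaussian vectors. Lindeberg's replacement method carries exponential bounds over to $A$.

**Lemma 1.** *Suppose that both index sets have $e^{O(N)}$ elements, and that the entries of all $u_i$ and $\lambda$ are $O(1)$. For fixed $\varepsilon>0$, given $\sigma$ and uniformly in $t$ and $\psi$,*

$$\mathbb P(\Phi(A)\ge t)\le e^{O(\sqrt N)}\big[\mathbb P(\Phi(A^G)\ge t-\varepsilon N)+e^{-N}\big].$$

*Proof.* For a large constant $\nu$, the function

$$\Phi_\nu=\nu^{-1}\log\sum_i\Big(\sum_\lambda e^{-\nu(\lambda^TAu_i+\psi(i,\lambda))}\Big)^{-1}$$

is within $\varepsilon N/3$ of $\Phi$. Let $\chi$ be smooth and nondecreasing, equal to $-1$ below $-2\varepsilon/3$ and to $0$ above $-\varepsilon/3$. Then $Z=\exp[N\chi((\Phi_\nu-t)/N)]$ lies between $1\{\Phi\ge t\}$ and $1\{\Phi\ge t-\varepsilon N\}+e^{-N}$.

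As a function of one entry $a=\sqrt NA_{\mu j}$, $\log Z$ has $k$th derivative $O(N^{-k/2})$ for $1\le k\le3$. Thus $|Z''(0)|\le CZ(0)/N$ and $|Z'''(a)|\le CN^{-3/2}e^{C|a|/\sqrt N}Z(0)$. By Taylor's formula, making this entry Gaussian multiplies $\mathbb EZ$ by $1+O(N^{-3/2})$. There are $O(N^2)$ entries. ∎

The next lemma is the usual estimate for compressible vectors [15].

**Lemma 2.** *Let $M$ have independent rows, both dimensions of order $N$, and $\|M\|\le C$ whp. Suppose that $\mathbb P(\sqrt N(Mv)_i\le-c_0)\ge c_0>0$ for every unit vector $v$ and every $i$. Then for some $c>0$, whp,*

$$\|(Mv)_-\|_1\ge c\sqrt N\|v\|\quad\text{whenever}\quad\|v\|_1\le c\sqrt N\|v\| .$$

*Proof.* For a fixed unit vector, the left side is at least $c_1\sqrt N$ outside probability $e^{-c_1N}$. It is $C\sqrt N$-Lipschitz in $v$. A unit vector with $\|v\|_1\le c\sqrt N$ lies within $O(\sqrt c)$ of a unit vector with at most $\lceil cN\rceil$ nonzero entries. The latter vectors have a $\sqrt c$-net of size $e^{O(c\log(1/c))N}$. Take $c$ small and use a union bound. ∎

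The matrix $M=(A,\sigma/\sqrt N)$ satisfies the hypothesis, by the Paley–Zygmund inequality and the independence of the labels. A solution gives $v=(J,\sqrt N\,b(J))$ with $(Mv)_-=0$ and $\|v\|_1\le N+\|v\|$. So whp every solution satisfies

$$\|J\|\le C\sqrt N,\qquad|b(J)|\le C. \tag{A2}$$

We also need least-squares estimates for sets chosen after seeing $A$. As in [11], they follow because traces concentrate fast enough for a union bound over all sets.

Fix $r,\eta>0$. Take a set $R$ of rows and disjoint sets $H,B$ of columns, with $|H|-|R|\ge rN$. Put

$$Q=(A_{RH}A_{RH}^T+\eta)^{-1}.$$

Let $T$ send $e\in\mathbb R^B$ to the vector equal to $e$ on $B$, to $-A_{RH}^TQA_{RB}e$ on $H$, and to zero elsewhere. Let $\ell_j$ and $\ell_\mu$ be the squared norms of the rows of $T$ and $AT$. Put $\bar\ell=|B|/(rN)$.

**Lemma 3.** *For $A$ or $A^G$, outside probability $e^{-cN}$ and uniformly in $R,H,B$,*

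$$\sum_{j\in H}(\ell_j-\bar\ell)_++\sum_{\mu\notin R}(\ell_\mu-\bar\ell)_++\sum_{\mu\in R}(Q_{\mu\mu}-1/r)_+=o(N),$$

$$\sum_{\mu\in R}\ell_\mu\le\eta\bar\ell N+o(N).$$

*Proof.* Row signs do not affect these quantities, so we may take the entries identically distributed. First fix the sets. The Marchenko–Pastur law gives

$$\mathbb E\operatorname{tr}Q\le\frac{|R|N}{|H|-|R|}+o(N)\le\frac{|R|}r+o(N),$$

uniformly by compactness of the aspect ratios. The $Q_{\mu\mu}$ are exchangeable. The block $A_{RB}$ is independent of $A_{RH}$, and rows outside $R$ are independent of $T$. Therefore, for $j\in H$ and $\mu\notin R$,

$$\mathbb E\ell_j\le\frac{|B|}N\,\frac{\mathbb E\operatorname{tr}Q}{|H|},\qquad \mathbb E\ell_\mu\le\frac{|B|}N\Big(1+\frac{\mathbb E\operatorname{tr}Q}N\Big).$$

Both are at most $\bar\ell+o(1)$. The rows of $AT$ in $R$ form $\eta QA_{RB}$, whose expected squared Frobenius norm is at most $\eta|B|\,\mathbb E\operatorname{tr}Q/N$.

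Now let $\Psi(A)$ be the sum of one of these quantities over a fixed set of indices. It is a bounded sum of traces of words in $A$, $A^T$, $Q$ and coordinate projections. On the convex set $\{\|A\|\le C\}$, its gradient is $O_\eta(\sqrt N)$ and its Hessian is $O_\eta(1)$, with respect to the Frobenius norm. Adding and subtracting $C_\eta\|A\|_F^2$ writes $\Psi$ there as a difference of convex $O_\eta(\sqrt N)$-Lipschitz functions.

Extend each of these to all matrices by its tangent planes. This changes the mean by $o(1)$. Talagrand's convex concentration inequality, or Gaussian concentration, bounds the probability of a deviation $N^{3/4}$ of the extension by $Ce^{-cN^{3/2}}$. There are only $e^{O(N)}$ choices of the sets. Finally, a sum of positive parts is a maximum of sums over subsets. ∎

### Upper bounds on capacity

The Gaussian comparison in this section follows [7,8].

**Lemma 4.** *Suppose that the probability of an $(S,\Delta)$-solution at load $\alpha$ does not tend to zero. Then there is $U\in L^2$, jointly distributed with $(z,g)$ and obeying the sign constraints, such that*

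$$\mathbb EU_\pm=\frac{1\pm h}2,\qquad\mathbb P(U=0)\ge S,\qquad\mathbb P(0<|U|<\Delta)=0,$$

$$\sqrt{\alpha/\alpha_0}\,\big(K+q\|U\|\big)\le K+\mathbb E[UF_0]. \tag{A3}$$

*Proof.* For $u\in\mathbb R^N$, let $\mathcal W(u)$ be the largest value of $\mathbb E[zU]$ when $(U,g)$ has the empirical law of $(u_j,g_j)$ and $z$ is independent of $g$. This function is $N^{-1/2}$-Lipschitz. Condition on labels with typical frequencies.

Fix $\varepsilon>0$ and a finitely valued $G(z,\sigma)\ge0$ with $\|G-G_0\|\le\varepsilon$. For a set $I$ of columns, let $\Lambda_I$ consist of the vectors $\lambda$ with entries in the range of $G$ such that:

- $\sum\lambda_\mu/m$, $\lambda\cdot\sigma/m$ and $\|\lambda\|/\sqrt m$ are within $2\varepsilon$ of $\mathbb EG_0$, $0$ and $\|G_0\|$;
- $\|A_I^T\lambda\|\le\varepsilon\sqrt N$.

We claim that, for large $L$, whp

$$\min_{\lambda\in\Lambda_I}\frac{\lambda^TAu}N\le\sqrt\alpha\,\|G_0\|\,\mathcal W(u)-\alpha q\beta\frac{\|u\|}{\sqrt N}+C\varepsilon \tag{A4}$$

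for all $|I|\le CN/L^2$ and all $u\in[-L,L]^N$ that vanish on $I$ and have $\|u\|\le C\sqrt N$.

Fix $I$ and make the other columns Gaussian. Apply Gordon's inequality conditionally on $A_I$, and choose $\lambda_\mu=G(\xi_\mu,\sigma_\mu)$ in the auxiliary problem. Outside probability $e^{-c(\varepsilon)N}$, the following hold:

- $\lambda$ meets the three moment conditions;
- $\xi\cdot\lambda/m\le-q\beta+2\varepsilon$;
- in each sign class, the empirical law of $\zeta$ is within $\varepsilon$ of the normal law in quadratic Wasserstein distance, so $\zeta\cdot u/N\le\mathcal W(u)+C\varepsilon$.

Given this $\lambda$, the entries of $A_I^T\lambda$ are independent and subgaussian. The remaining condition therefore fails with probability at most $2^{|I|}e^{-c\varepsilon^2N}$. So (A4) holds for Gaussian columns outside probability $e^{-c(\varepsilon)N}$, at a rate independent of large $L$. Lemma 1, applied on an $\varepsilon\sqrt N$-net of vectors $u$, transfers this to $A$. For large $L$ we can take a union bound over $I$, which proves the claim.

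Given a solution, let $I=\{j:|J_j|>L\}$, and let $u$ be $J$ with these entries set to zero. By (A2), every $\lambda\in\Lambda_I$ has $\lambda^TAu/N\ge\alpha\kappa\,\mathbb EG_0-C\varepsilon$. Combining this with (A4), (2) and (A1) gives

$$\sqrt{\alpha/\alpha_0}\,\big(K+q\|u\|/\sqrt N\big)\le\theta\,\mathcal W(u)+C\varepsilon .$$

Choose such solutions along a sequence with $\varepsilon\to0$ and $L,N\to\infty$, and take a weak limit of the optimal couplings. The $L^2$ bound makes $U$ and $zU$ uniformly integrable, and $\|J-u\|_1\le CN/L$. The constraints pass to the limit by the portmanteau theorem. Fatou's lemma gives (A3) with right side $\theta\,\mathbb E[zU]$. Finally, every $U$ of an allowed sign satisfies

$$\theta zU\le UF_0+\theta a_1U_++\theta a_2U_- ,$$

and taking expectations finishes the proof. ∎

In the basic model, (A3) reads $\sqrt{\alpha/2}\le\mathbb E[zU]/\|U\|$. This proves the first assertion of Theorem 2.

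**Proof of the upper bound in Theorem 1.** Let $d=\big\|U/\|U\|-F_0/q\big\|$. Since $q\|U\|-\mathbb E[UF_0]=q\|U\|d^2/2$ and $\|U\|\ge1$, (A3) gives

$$1-\sqrt{\alpha/\alpha_0}\ge\frac{q\,d^2}{2(K+q)} .$$

Apart from its atom $S_0$ at zero, $F_0/q$ has a bounded density, which is bounded below on $(0,1)$. Since $\mathbb P(U=0,F_0\ne0)\ge S-S_0$, we get $d^2\ge c(S-S_0)_+^3$.

If $\|U\|>2q$, comparing first absolute moments gives $d\ge1/(2q)$. Otherwise $U/\|U\|$ avoids the interval $(0,\Delta/(2q))$. In both cases $d^2\ge c\Delta^3$. ∎

### Message passing and exact storage

Give each column a mark $\omega$, independent of $A$, consisting of finitely valued and Gaussian variables. Let $F(z,\omega)$ and $G(W,\sigma)$ be Lipschitz and not constant in their first arguments. Primes denote derivatives in these arguments. Take $W\sim N(0,\mathbb EF^2)$.

The next lemma is Bolthausen's contraction argument [17]. Its two conditions also appear in [8,11].

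**Lemma 5.** *Suppose that $\mathbb EF'>0$ and*

$$\alpha\,\mathbb EG^2=(\mathbb EF')^2,\qquad\alpha\,\mathbb EG'^2\,\mathbb EF'^2<(\mathbb EF')^2 . \tag{A5}$$

*For any $\varepsilon>0$, one can compute vectors $Z$, $W$ and $J=F(Z,\omega)$ in $O(N^2)$ operations such that whp*

$$\|AJ-W-G(W,\sigma)\|\le\varepsilon\sqrt N .$$

*The empirical laws of $(Z_j,\omega_j)$ and $(W_\mu,\sigma_\mu)$ converge, with second moments, to those of the independent pairs $(z,\omega)$ and $(W,\sigma)$.*

*Proof.* Start from an independent Gaussian vector $Z^0$, set $G(W^0)=0$, and iterate

$$J^i=F(Z^{i-1}),\qquad W^i=AJ^i-G(W^{i-1}),\qquad Z^i=\frac{A^TG(W^i)-\alpha\,\mathbb E[G']J^i}{\mathbb EF'} .$$

We use state evolution for matrices with independent entries [16, Theorem 2.21]. It states that the joint empirical laws of finitely many iterates converge in quadratic Wasserstein distance to centered Gaussian laws, independent of the marks and of $Z^0$, with

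$$\mathbb E[W^iW^l]=\mathbb E[F(Z^{i-1})F(Z^{l-1})],\qquad\mathbb E[Z^iZ^l]=\frac{\alpha\,\mathbb E[G(W^i)G(W^l)]}{(\mathbb EF')^2},$$

provided these covariance matrices are nonsingular. Nonsingularity follows by induction, because nonconstant functions of distinct coordinates of a nondegenerate Gaussian vector are linearly independent.

The equality in (A5) keeps the variances constant. For centered jointly Gaussian $V,V'$ of equal variance, the Hermite expansion gives

$$\mathbb E(\phi(V)-\phi(V'))^2\le\mathbb E\phi'(V)^2\;\mathbb E(V-V')^2 .$$

By the inequality in (A5), $\mathbb E(W^i-W^{i-1})^2$ then decays geometrically. Stop after a large fixed number of steps. ∎

The repair step adapts [11, Section 3.1].

**Lemma 6.** *Fix $c,\gamma>0$, $b_0\in\mathbb R$ and $\Delta\le1$. Let $I^+,I^-$ be disjoint sets of at least $cN$ columns each, chosen independently of $A$. There is $\varepsilon>0$ such that whp the following holds. Suppose that $J$ obeys the sign and gap constraints, $\pm J_j\ge3$ on $I^\pm$, and*

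$$\Big|\sum_j(J_j)_\pm-N\frac{1\pm h}2\Big|\le\varepsilon N,\qquad\|(AJ+b_0\sigma-\kappa-\gamma)_-\|\le\varepsilon\sqrt N .$$

*Then a linear program gives an exact solution of (1) with the same zeros and the same constraints.*

*Proof.* Add constants of size $O(\varepsilon)$ on $I^+$ and on $I^-$ so that $\|J\|_1=N$ and $b(J)=b_0$. The last norm above remains at most $C\varepsilon\sqrt N$.

Pair the columns of $I^+$, and let the rows of $M$ be the differences of paired columns of $A$. Adding $u_i$ to one weight of pair $i$ and $-u_i$ to the other, with $|u_i|\le1$, preserves both sums and all weight constraints. By separation, some such $u$ has $AJ+M^Tu+b_0\sigma\ge\kappa+\gamma/2$ provided that

$$\|M\lambda\|_1+\tfrac\gamma2\|\lambda\|_1\ge C\varepsilon\sqrt N\|\lambda\|\quad\text{for all }\lambda\ge0 .$$

The entries of $M$ are independent and symmetric, so Lemma 2 applies. For small $\varepsilon$, the first term suffices for the vectors covered by that lemma, and the second term suffices for all others. The spare margin allows the data of the program to be rounded. ∎

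To obtain $I^\pm$, we *reserve* each column independently with a small probability $\delta$. In a reserved column, $F$ is evaluated at an independent normal variable, part of the mark, in place of $z$. This preserves the law of $F$ and multiplies $\mathbb EF'$ and $\mathbb EF'^2$ by $1-\delta$. We let $I^\pm$ be the reserved columns with $\pm J_j\ge3$.

**Proof of Theorem 3.** Scale $F$ so that $\mathbb E|F|=1$, and reserve a fraction $\delta$ of the columns. Use the row function $\|F\|\,G(W/\|F\|)+\gamma$, and define $\alpha$ by the equality in (A5). The inequality holds for small $\delta$ and $\gamma$. Lemmas 5 and 6, with $b_0=0$, give an exact solution whose fraction of zeros tends to $\mathbb P(|z|\le t)$. Let $\delta,\gamma\to0$. Smaller loads are handled by adding random associations. ∎

### Weak connections can be removed at cubic cost

We prove the lower bound in Theorem 1. By monotonicity we may assume $x>0$. Take a working gap $D=C_0x$, with $C_0\ge1$ so large that, for small $x$,

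$$\mathbb E\big[1-|F_0|/D\,;\ 0<|F_0|\le D\big]\ge2x. \tag{A6}$$

Set $t=C_1D$. We will choose $C_1$ large, and then $x_0$ small.

**Creating slack.** Use $F_0$ with a reserved fraction $t^3$, and put

$$d=W+b_0\sigma-\kappa-t^3,\qquad G=\max\Big(-d,\frac{t-d}2,0\Big),\qquad Y=d+G\ge0 .$$

Let $\varrho>0$ be the density of $qz+b_0\sigma-\kappa$ at zero. Then

$$\mathbb EG^2=\mathbb EG_0^2+O(t^3),\qquad\mathbb EG'^2=\beta-\tfrac12\varrho t+O(t^2),\qquad\mathbb P(Y=0)=\beta-\varrho t+O(t^2).$$

Also $\mathbb EF'=(1-t^3)\theta p$ and $\mathbb EF'^2=(1-t^3)\theta^2p$. By (A1), the equality in (A5) defines a load $\alpha=\alpha_0+O(t^3)$. The two sides of the inequality in (A5) have ratio $1-\varrho t/(2\beta)+O(t^2)<1$. Lemma 5 therefore gives vectors $J$ and $Y$ for which $\|AJ+b_0\sigma-\kappa-t^3-Y\|/\sqrt N$ is as small as we wish.

Let $s_j$ be the sign of $J_j$ at this point, and set

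$$R=\{\mu:Y_\mu=0\},\qquad H=\{j:|J_j|>D\}\setminus(I^+\cup I^-),\qquad B=\{j:0<|J_j|\le D\}.$$

Whp $|R|/N=p-\alpha_0\varrho t+O(t^2)$, $|H|/N=p-O(D+t^3)$ and $|B|\le CDN$. With $r=\alpha_0\varrho t/3$ and $C_1$ large, we have $|H|-|R|\ge2rN$.

**Rounding.** Split $B$ into $n$ nearly equal batches, where $n$ is a large constant. For each batch:

1. Draw independent centered variables $e_j$ such that $J_j+e_j\in\{0,s_jD\}$.
2. Form the matrix $T$ of Lemma 3 for this batch. Replace $J$ by $J+Te$ and $Y$ by $Y+ATe$.
3. Remove from $H$ the columns with $s_jJ_j\le D$. Add to $R$ the rows with $Y_\mu\le0$.
4. Abort if $|H|-|R|<rN$.

Condition on $A$ and on the first stage. Call the columns in $H$ and the rows outside $R$ *active*. Their *clearances* are $s_jJ_j-D$ and $Y_\mu$. Each clearance, stopped at deactivation or abort, is a martingale. A step has conditional variance at most $D^2\ell$ and fourth moment at most $3D^4\ell^2$, where $\ell\le C_\eta$ is the corresponding squared row norm. By Lemma 3, all but $o(N)$ of these martingales have total variance at most $V=CD^3/r$.

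By Kolmogorov's maximal inequality, such a martingale started at $a>0$ reaches zero with probability at most $\min(1,V/a^2)$. The initial clearances have a limiting density bounded by a constant independent of $C_1$ and $x$. The expected number of deactivations is therefore at most

$$C\sqrt V\,N\le C\,C_1^{-3/2}\,rN .$$

An abort requires $rN$ deactivations. For large $C_1$, its probability is at most $1/10$.

**Residual errors.** A clearance overshoots zero by at most one step. Summing the fourth moments of all steps shows that the fourth powers of the overshoots have expected sum at most $CN/n$. Their squares thus have expected sum at most $CN/\sqrt n$.

After a row enters $R$, its further motion is again a martingale. By Lemma 3, the variances of these motions sum to at most $\eta VN+o(N)$. The two sums $\sum_{s_j=\pm1}J_j$ are martingales of variance $O_{\eta,n}(N)$, so they change by $o(N)$. By (A6), whp at least $(S_0+x)N$ weights end at zero.

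Move every overshooting weight back to $s_jD$. Take $n$ large, $\eta$ small, and the first stage sufficiently accurate. With probability at least $1/2$, the hypotheses of Lemma 6 then hold with $\gamma=t^3$, and we obtain an $(S_0+x,D)$-solution. Success can be checked, so $N$ independent repetitions of the rounding succeed whp. The load is $\alpha_0-O(x^3)$. ∎

### Solutions near the replica bound do not exist

It remains to prove the second assertion of Theorem 2. We use two published facts.

First, let $\omega_\mu$ be independent standard logistic variables. Every nonempty family $\mathcal R$ of subsets satisfies [18]

$$\log|\mathcal R|\le\mathbb E\max_{R\in\mathcal R}\sum_{\mu\in R}\omega_\mu . \tag{A7}$$

This follows by induction from Jensen's inequality and $\mathbb E\max(a,b+\omega)=\log(e^a+e^b)$.

Second, let $\operatorname{wd}(L)=\mathbb E\sup_{u\in L}\zeta\cdot u$ be the Gaussian width. Let $L_1,L_2$ be compact convex sets in orthogonal subspaces, $\Gamma$ a standard Gaussian $k\times N$ matrix, and $v_k$ the volume of the unit $k$-ball. Then

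$$\mathbb E\operatorname{vol}\Gamma(L_1+L_2)\le v_k\sum_{i\le\dim L_1}\binom ki\operatorname{wd}(L_1)^i\operatorname{wd}(L_2)^{k-i}. \tag{A8}$$

This combines three properties of the intrinsic volumes $V_i$ [19]:

- Tsirelson's formula, $\mathbb E\operatorname{vol}\Gamma L=k!\,v_k(2\pi)^{-k/2}V_k(L)$;
- the product rule, $V_k(L_1+L_2)=\sum_iV_i(L_1)V_{k-i}(L_2)$;
- the Chevet–McMullen bound, $V_i(L)\le(\sqrt{2\pi}\operatorname{wd}(L))^i/i!$.

We first treat Gaussian patterns with a shift. The shift will later absorb the bias and the few very large weights.

**Lemma 7.** *There are absolute constants $\delta,x_0>0$ with the following property. Let $0<x=\max(S,\Delta)\le x_0$, $\tau=\delta x$ and $\alpha=\alpha_{RS}(S,\Delta)-2\tau^3$. Let $s\in\mathbb R^m$ satisfy $\sum s_\mu\le\tau^3N$. Call $J$ constrained if $\|J\|=\sqrt N$ and its empirical law obeys the constraints in (3). For large $N$, uniformly in $s$, the probability that some constrained $J$ has $A^GJ+s\ge0$ is at most $e^{-c(x)N}$.*

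*Proof.* Write $A$ for $A^G$. Constants $c,C$ are absolute. We choose $\delta$ small first, and then $x_0$. "Likely" means outside probability $e^{-c(x)N}$. Testing (3) with $z1\{|z|>2x\}$ shows that $(1-Cx^3)N\le m/2\le N$.

*Step 1: comparison.* Consider pairs $(J,y)$ with $y\ge0$ and $\rho=\|J\|/\sqrt N\in[1/2,1]$. Call a pair *realized* if $y=AJ+s$. Call it *admissible* if

$$\|y-w\|\le\zeta\cdot J/\sqrt N,\qquad w=\rho\xi+s .$$

Apply Gordon's inequality with $\lambda$ on the unit sphere. It shows that a countable union of compact sets contains a realized pair with at most twice the probability that it contains an admissible pair. So each property below that does not involve $\zeta$ or $\xi$ need only be checked for admissible pairs.

Taylor's formula and convexity give

$$\mathbb E(z+a)_-^2\ge\tfrac12-\sqrt{2/\pi}\,a+c\min(a^2,|a|).$$

If $\sum_\mu\mathbb E(z+s_\mu)_-^2>(1+x^3)N$, then likely no pair with $\rho=1$ is admissible, and we are done. Otherwise

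$$\Big|\sum s_\mu\Big|+\sum\min(s_\mu^2,|s_\mu|)\le Cx^3N .$$

Expand expectations in $s_\mu$, and apply concentration on a finite grid of values of $\rho$. Likely, for all $\rho$,

$$\|w_-\|^2\ge\rho^2m/2-2\tau^3N,\qquad\#\{w_\mu<0\}=m/2+O(x^3N),$$

$$\sum(w_\mu)_+=\rho m/\sqrt{2\pi}+O(x^3N),\qquad\#\{|w_\mu|\le a\}\le CaN\quad(a\ge x^3).$$

Write $\|y-w\|^2=\|w_-\|^2+\mathcal E$, where

$$\mathcal E=\|y-w_+\|^2+2\,y\cdot w_- .$$

Since likely $\|\zeta\|^2\le(1+x^3)N$, all admissible pairs satisfy

$$\mathcal E\le Cx^3N,\qquad\|J-\rho\zeta\|^2\le Cx^3N. \tag{A9}$$

*Step 2: a constrained pair has many zeros and many small margins.* For admissible pairs with $\rho=1$, likely $(\zeta\cdot J/N)^2\le\mathcal W(J)^2+\tau^3/2$. If $J$ is constrained, then $\mathcal W(J)^2\le\alpha_{RS}/2$, and hence

$$\mathcal E\le4\tau^3N,\qquad\mathcal W(J)^2\ge\alpha_{RS}/2-4\tau^3. \tag{A10}$$

Such a $J$ has at least $k=\lceil xN/20\rceil$ zeros. This is clear if $x=S$, so suppose that $x=\Delta$ and that there are fewer zeros. Couple the empirical law of $J$ optimally with $z$, and multiply it by $\mathcal W(J)$ to obtain $U$. Then $\|U-z\|^2=1-\mathcal W(J)^2\le Cx^3$. So $\mathbb E|U|\ge1/2$, and nonzero values of $U$ have magnitude at least $x/2$. Setting $U$ to zero on $\{|z|\le x/8\}$ preserves the constraints in (3). It lowers $\|U-z\|^2$ by at least $(x^2/8)(x/11-x/20)$. Thus $\alpha_{RS}/2\ge\mathcal W(J)^2+x^3/200$, contradicting (A10).

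Put $R(y)=\{\mu:y_\mu\le\tau\}$. By (A10), for $a\ge\tau$,

$$|R(y)|\ge\#\{w_\mu<0\}-\mathcal E/\tau^2\ge m/2-C\tau N,$$

$$\#\{y_\mu\le a\}\le\#\{w_\mu\le2a\}+\mathcal E/a^2\le m/2+CaN .$$

Subtracting, and integrating against $da/a$ over $[\tau,x]$, we obtain

$$\big||R(y)|-m/2\big|\le\frac{xN}{100},\qquad\sum_{\mu\notin R(y)}\log_+\frac x{y_\mu}\le CxN. \tag{A11}$$

It now suffices to show that likely no realized pair with $\rho=1$ and (A11) has $k$ zero weights. Condition (A11) involves only $y$, which will allow us to rotate the weights.

*Step 3: geometry of all solutions.* Let $\mathcal T$ be the convex hull of all $J$ with $\|J\|=\sqrt N$ and $AJ+s\ge0$. We may assume it is nonempty. Three properties are likely.

(a) *Any two of these $J$ have inner product at least $N/2$, and $\rho>0.9$ on $\mathcal T$.* By (A9), realized pairs have $\sum y_\mu=\rho m/\sqrt{2\pi}+O(x^{3/2}N)$. This sum is affine in $J$, so $\rho\notin[1/2,0.9]$ on $\mathcal T$. Connectedness gives $\rho>0.9$. Apply this to midpoints.

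(b) *$\operatorname{wd}(\mathcal T)\le Cx^{3/2}N$.* For an independent Gaussian vector $\omega$, (A9) gives $\omega\cdot J\le|\omega\cdot\zeta|+C\|\omega\|x^{3/2}\sqrt N$. Applying Step 1 conditionally on $\omega$ shows that likely $\max_{\mathcal T}\omega\cdot J\le Cx^{3/2}N$. The maximum divided by $N$ is bounded in $L^2$. The Cauchy–Schwarz and Markov inequalities therefore give the same bound for its expectation given $A$.

(c) *On $\mathcal T$, for $xN\le i<\lfloor m/2\rfloor$, the entry of $y$ of rank $\lfloor m/2\rfloor-i$ in increasing order is at most $Cx^3N^2/i^2$.* If that entry is $a$, at least $i/2$ rows have $w_\mu<0$ and $y_\mu\ge a$. Their values $|w_\mu|$ sum to at least $ci^2/N$. Now use (A9).

*Step 4: few sets of small margins occur.* Let $\mathcal R$ be the family of sets $R(y)$ arising from realized pairs with $\rho=1$ and (A11). We show that likely

$$|\mathcal R|\le e^{CxN}. \tag{A12}$$

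For an admissible pair of this kind, put $R_0=\{\mu:w_\mu<0\}$ and $a_\mu=|w_\mu|/x$. For $\mu\in R_0\setminus R(y)$, the inequality $2\log u\le u$ gives

$$2\log_+a_\mu\le2\log_+(x/y_\mu)+y_\mu|w_\mu|/x^2 .$$

For $\mu\in R(y)\setminus R_0$,

$$2\log_+a_\mu\le2\cdot1\{a_\mu\le2\}+2(w_\mu-y_\mu)^2/x^2 .$$

By (A9) and (A11), these bounds sum to at most $CxN$. For independent logistic $\omega_\mu$, it follows that

$$\sum_{\mu\in R(y)}\omega_\mu\le\sum_{\mu\in R_0}\omega_\mu+\sum_{\mu\le m}\big(|\omega_\mu|-2\log_+a_\mu\big)_++CxN .$$

The first sum on the right is centered. Each term of the second has mean at most $C\,\mathbb E\min(1,a_\mu^{-2})\le Cx$. So the right side, which does not depend on the pair, is likely at most $CxN$. Pass to the expectation given $A$ as in (b), and apply (A7).

*Step 5: each piece is thin.* For $R\in\mathcal R$, let $\mathcal T_R$ be the closed convex hull of the realized $J$ with $\rho=1$ and $R(y)=R$. By (A11), we can choose $R'\subset R$ with $|R'|=N-\lfloor k/2\rfloor$. Let $A'$ consist of these rows, and let $\Pi$ project onto their span. We claim that

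$$\operatorname{wd}(\Pi\mathcal T_R)\le C\sqrt\delta\,x^{3/2}N. \tag{A13}$$

Apply Lemma 3 to $R'$ and all columns, with $r=x/50$ and $\eta=\delta x^4$. We have $\Pi=A'^TQA'+E$, where $\|E\|_F^2\le\eta\operatorname{tr}Q\le C\delta x^3N$. The contribution of $E$ to the width is at most $\sqrt N\|E\|_F$, which is within (A13).

For Gaussian $\omega$, let $J(\omega)$ maximize $\omega\cdot\Pi J$ on $\mathcal T_R$. Let $y(\omega)$ be its margins, and put $v=QA'\omega$. Given $A$, the remaining contribution is $\mathbb E\sum_{R'}v_\mu y_\mu$, since $\mathbb Ev=0$ removes the shift. Also $\operatorname{Var}v_\mu\le Q_{\mu\mu}$.

The vector $\bar y=\mathbb Ey(\omega)$ gives the margins of a point of $\mathcal T$. Its entries are at most $\tau$ on $R$ and at least $\tau$ elsewhere. Use (c) for $i\ge i_0=xN/\sqrt\delta$, and the bound $\tau$ for the other entries in $R$. This gives

$$\sum_{\mu\in R}\bar y_\mu^{2/3}\le2i_0\tau^{2/3}+C\sum_{i\ge i_0}\Big(\frac{x^3N^2}{i^2}\Big)^{2/3}\le C\delta^{1/6}x^{5/3}N .$$

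Since $0\le y_\mu\le\tau$ on $R$, Hölder's inequality gives

$$\mathbb E[v_\mu y_\mu]\le C\sqrt{Q_{\mu\mu}}\;\tau^{1/3}\,\bar y_\mu^{2/3}.$$

By Lemma 3, we may replace $Q_{\mu\mu}$ by $50/x$ at a total cost of $o(N)$. Summing proves (A13).

*Step 6: a random rotation.* Fix $A$ with all the properties above, and let $O$ be an independent uniform orthogonal matrix. Unconditionally, $AO^T$ has the law of $A$. Its solutions are the vectors $OJ$, with unchanged margins. A given set of $k$ coordinates of $OJ$ vanishes exactly when $J$ lies in a uniform subspace of codimension $k$, which we represent as $\ker\Gamma$.

Let $e$ be the unit vector along one solution of norm $\sqrt N$. By (a), each $J\in\mathcal T_R$ is a positive multiple of $e+u$ for some $u$ in

$$L=\frac2{\sqrt N}\,P_{e^\perp}\operatorname{conv}(0,\mathcal T_R).$$

The Gaussian vector $\Gamma e$ is independent of $\Gamma L$ and has density at most one. Therefore

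$$\mathbb P(\ker\Gamma\cap\mathcal T_R\ne\emptyset)\le\mathbb E\operatorname{vol}\Gamma L .$$

Let $L_1$ be the projection of $L$ onto $P_{e^\perp}\ker A'$. This space has dimension at most $k/2$, since $A'$ almost surely has full row rank. Let $L_2$ be the projection of $L$ onto the orthogonal complement of $e$ and $\ker A'$, which lies in the range of $\Pi$. Then $L\subset L_1+L_2$.

Projections do not increase width, and adjoining the origin adds at most $\sqrt N$ to the widths in (b) and (A13). Hence

$$\operatorname{wd}(L_1)\le Cx\sqrt k,\qquad\operatorname{wd}(L_2)\le C\sqrt\delta\,x\sqrt k .$$

Since $v_k\le(C/\sqrt k)^k$, (A8) bounds the probability by $(Cx\delta^{1/4})^k$. There are at most $(C/x)^k$ sets of coordinates, and at most $C^k$ sets $R$ by (A12). The total is $(C\delta^{1/4})^k$, which is exponentially small for a small absolute $\delta$. ∎

**Completion of the proof of Theorem 2.** Take the load of Lemma 7 and a solution $J$ of the basic model. Let $I=\{j:|J_j|>L\}$, so that $|I|\le CN/L^2$ by (A2). Set these entries to zero and rescale to norm $\sqrt N$. For large $L$, the resulting vector $u$ is constrained and has entries bounded by $2L$.

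We have $Au+s\ge0$ for some $s$ in the span of $\sigma$ and the columns of $A_I$, with $\|s\|\le C\sqrt N$. For any $\varepsilon>0$ and large $L$, whp also $\sum s_\mu\le\varepsilon N$. Indeed, $\sum\sigma_\mu=o(N)$, and the subgaussian bound used in Lemma 4 makes $\|A_I^T\mathbf 1\|/\sqrt N$ uniformly small.

Fix $I$ and condition on $A_I$ and $\sigma$. Take $\varepsilon\sqrt N$-nets of the vectors $u$ and $s$ with the properties just listed. The second net has at most $(C/\varepsilon)^{|I|+1}$ points. On these nets, the existence of a solution implies

$$\max_{u,s}\ \min_{\lambda\in\{0,1\}^m}\lambda^T(Au+s)\ge-C\varepsilon N .$$

By Lemma 1, it suffices to bound the probability of this event for Gaussian columns, with a larger $C$. On that event, $\|(A^Gu+s)_-\|_1\le C\varepsilon N$ for some net points. Rounding the violations upward gives

$$A^Gu+s+\sqrt\varepsilon\,(\mathbf 1+n)\ge0$$

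for a nonnegative integer vector $n$ with $\sum n_\mu\le C\sqrt\varepsilon N$.

For small $\varepsilon$, each such shift meets the hypothesis of Lemma 7, in which we may take $c(x)\le1$. Choose $\varepsilon$ small and then $L$ large, so that there are at most $e^{c(x)N/2}$ choices of $(I,s,n)$. A union bound shows that whp no solution exists. Therefore

$$\alpha_c(S,\Delta)\le\alpha_{RS}(S,\Delta)-2\delta^3x^3 .\qquad∎$$
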